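# The sharp ergodic convergence rate of a first-order inexact primal-dual algorithm with relative errors

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how fast the averaged iterates of the inexact primal-dual algorithm (I-PDA) of Jiang, Wu, Cai and Zhang reduce the primal-dual gap. We show that the $\mathcal O(1/N)$ bound stated for their uniform average fails for every error tolerance $\eta\in(0,1)$. In the worst case over problems and admissible errors, the normalized gap on a ball has the exact order
$$\frac1N\Big(1+\eta\min\big\{\sqrt N,\ \theta+(1-\eta^2)^{-1/2}\big\}\Big),$$
where $\theta\in[1,\infty]$ is a global calmness modulus and the constants depend only on the relaxation parameter. Without calmness, no convex averaging weights fixed in advance improve the order $1/N+\eta/\sqrt N$. Each individual run has gap $o(1/\sqrt N)$. For suitably chosen errors this is also sharp, even on a fixed convex program with two variables and one linear constraint. Finally, we exhibit a family of one-dimensional total variation problems on which the loss occurs with FISTA as the inner solver.

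**Keywords** Saddle point problems · Inexact primal-dual algorithm · Relative error · Ergodic convergence · Lower bounds · Calmness

**Mathematics subject classification (2010)** 90C25 · 90C47 · 65K15

## 1 Introduction

In this paper, we study the ergodic behavior of an inexact method for the saddle point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y),\tag{1}$$
where $\mathcal X,\mathcal Y$ are Euclidean spaces, $K$ is linear, and $f,g$ are proper closed convex functions. We assume that a saddle point exists.

The primal-dual algorithm (PDA) of Chambolle and Pock [5] is a proximal point method in a suitable norm $\|\cdot\|_G$ [10]. The uniform average of its iterates has primal-dual gap $\mathcal O(1/N)$ [5, 6]. This rate persists for polynomially increasing weights [7] and under suitable summable errors [12, 14]. Averaging is essential, because the last iterate of a proximal point method can be as slow as $1/\sqrt N$ [8, 9].

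Relative error criteria avoid the choice of a summable tolerance sequence [1, 11, 15]. The I-PDA of Jiang et al. [11] solves the $y$-subproblem to a relative accuracy $\eta\in[0,1)$. It then makes a correction step of the projection type introduced by Solodov and Svaiter [15], with an adaptive stepsize $\alpha_k$ and a relaxation parameter $\rho$. For the uniform average $(X^N,Y^N)$, Theorem 1 of [11] states that
$$\mathcal L(X^N,y)-\mathcal L(x,Y^N)\le\frac{\|(x^0-x,\,y^0-y)\|_G^2}{\rho N},\qquad\forall\,(x,y).\tag{2}$$
In contrast, the ergodic bounds for related methods with variable stepsizes, such as those of Monteiro and Svaiter [13] and Cai et al. [4], weight each iterate by its stepsize. The stepsizes of I-PDA always lie between $1/(1+\eta)$ and $1/(1-\eta)$, so one may expect the weights to affect only a constant. Is this the case?

We show that the weights affect the exponent. The last inequality in [11, (37)] replaces $2\alpha_k$ by its lower bound $1$ in front of a term that can be negative. That step is valid when $(x,y)$ is a saddle point, so the convergence and linear convergence theorems of [11] are unaffected. However, bounds on the gap or the constraint violation require other test points, and for these (2) is false.

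Our contributions are as follows.

- We find the exact worst-case order of the gap, jointly in $N$, $\eta$ and the calmness modulus (Theorem 2).
- Without calmness, no convex weights fixed in advance do better (Theorem 3).
- A problem-dependent constant does not restore the rate: $o(1/\sqrt N)$ is optimal on fixed problems with $\mathcal X\times\mathcal Y=\mathbf R^3$ (Theorem 4).
- The loss occurs without specially chosen errors on instances of the TV-$\ell_2$ model of [11]. For the variant in [11] that avoids linear systems, it occurs even with exact subproblem solutions when the two proximal stepsizes differ (Theorem 5).

The upper bounds use standard tools, and the lower bounds are the main contribution. Slow rotations are the known hard instances for last iterates [8, 9], but averaging cancels them. The new point is that a relative error can make the speed of rotation depend on the angle, which prevents this cancellation. We are not aware of an earlier lower bound of this kind for a relative-error method.

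Section 2 recalls the algorithm and gives two lemmas. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats fixed problems, Section 6 treats the TV-$\ell_2$ model, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations and basic concepts

Fix $\tau,\sigma>0$ and assume $\tau\sigma\|K\|^2<1$. For $u=(x,y)$, put
$$G=\begin{pmatrix}\frac1\tau I&-K^*\\-K&\frac1\sigma I\end{pmatrix},\qquad H=\Big(\frac1\sigma I-\tau KK^*\Big)^{-1},\qquad Au=G^{-1}\begin{pmatrix}\partial f(x)+K^*y\\ \partial g(y)-Kx\end{pmatrix}.$$
Both $G$ and $H$ are positive definite. The operator $A$ is maximal monotone for $\langle u,u'\rangle_G=\langle u,Gu'\rangle$, and its zeros form the set $\widehat{\mathcal U}$ of saddle points.

Given $\hat u\in\widehat{\mathcal U}$ and $R>0$, the gap of $U=(X,Y)$ is
$$\operatorname{Gap}_R(U)=\sup\{\mathcal L(X,y)-\mathcal L(x,Y):\ u\in\operatorname{dom}f\times\operatorname{dom}g,\ \|u-\hat u\|_G\le R\}.$$
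This is the full duality gap when the ball contains the domains. If $\|u^0-\hat u\|_G\le R$, then (2) would imply $\operatorname{Gap}_R(X^N,Y^N)\le4R^2/(\rho N)$.

We call (1) *globally calm with modulus $\theta$* if
$$\operatorname{dist}_G(u,\widehat{\mathcal U})\le\theta\|d\|_G\quad\text{whenever }d\in Au.\tag{3}$$
The value $\theta=\infty$ means that no condition is imposed.

### 2.2 The inexact primal-dual algorithm

**Algorithm 1** (I-PDA [11], without its stopping test). Choose $\eta\in[0,1)$, $\rho\in(0,2)$ and $u^0$. For $k=0,1,\dots$:

1. Compute $\tilde x^k=\operatorname{prox}_{\tau f}(x^k-\tau K^*y^k)$.
2. Find $\tilde y^k$ and $e^k\in\partial g(\tilde y^k)-K(2\tilde x^k-x^k)+\frac1\sigma(\tilde y^k-y^k)$ such that
$$\|e^k\|_H\le\eta\|w^k\|_G,\qquad\text{where } w^k:=u^k-\tilde u^k.\tag{4}$$
3. With $\varepsilon^k=G^{-1}(0,e^k)$ and $d^k=w^k+\varepsilon^k$, set
$$\alpha_k=\frac{\langle w^k,d^k\rangle_G}{\|d^k\|_G^2},\qquad u^{k+1}=u^k-\rho\alpha_kd^k.$$

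Any sequence generated in this way is called a *run*. A step is *exact* if $e^k=0$, and then $\alpha_k=1$. If $d^k=0$, then $w^k=0$ and we also put $\alpha_k=1$. The uniform average is
$$U^N=(X^N,Y^N)=\frac1N\sum_{k<N}\tilde u^k.$$

Let $E$ be the $G$-orthogonal complement of $\mathcal X\times\{0\}$. Since $\|\varepsilon^k\|_G=\|e^k\|_H$, steps 1 and 2 are equivalent to
$$d^k\in A\tilde u^k,\qquad \varepsilon^k=d^k-w^k\in E,\qquad\|\varepsilon^k\|_G\le\eta\|w^k\|_G.\tag{5}$$
In particular, $\tilde u^k=(I+A)^{-1}(u^k+\varepsilon^k)$. Expanding $\|d^k-w^k\|_G^2$ shows that (4) is equivalent to
$$(2\alpha_k-1)\|d^k\|_G^2\ge(1-\eta^2)\|w^k\|_G^2.\tag{6}$$

**Lemma 1** *Every run satisfies*
$$\alpha_k\ge\tfrac12,\qquad|1-\alpha_k|\le\eta\alpha_k,\qquad\sqrt{1-\eta^2}\,\|w^k\|_G\le\alpha_k\|d^k\|_G.\tag{7}$$
*Moreover, for all $u=(x,y)\in\operatorname{dom}f\times\operatorname{dom}g$,*
$$\mathcal L(\tilde x^k,y)-\mathcal L(x,\tilde y^k)\le\langle d^k,\tilde u^k-u\rangle_G,\tag{8}$$
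$$\|u^k-u\|_G^2-\|u^{k+1}-u\|_G^2=2\rho\alpha_k\langle d^k,\tilde u^k-u\rangle_G+\rho(2-\rho)\alpha_k^2\|d^k\|_G^2.\tag{9}$$

*Proof* For (7) we may assume $d^k\neq0$. The first inequality follows from (6). Inserting $\|w^k\|_G\ge\alpha_k\|d^k\|_G$ into (6) gives the second, and inserting $2\alpha_k-1\le\alpha_k^2$ gives the third. Inequality (8) is the sum of the two subgradient inequalities contained in $d^k\in A\tilde u^k$. For (9), expand the square and use $\langle d^k,w^k\rangle_G=\alpha_k\|d^k\|_G^2$. □

### 2.3 Averages along a slow rotation

For $2\pi$-periodic Lipschitz functions $a>0$ and $\psi$, define
$$[\psi]_a=\int_0^{2\pi}\frac{\psi(\phi)}{a(\phi)}\,d\phi\Big/\int_0^{2\pi}\frac{d\phi}{a(\phi)}.$$
The next lemma is a discrete form of the classical fact that the time spent at an angle is inversely proportional to the speed there.

**Lemma 2** *Let $0<h\le1$, $0\le\Delta\le1$, and $|\phi_{k+1}-\phi_k-ha(\phi_k)|\le h\Delta$ for $0\le k<n$. Then*
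$$\Big|\frac1n\sum_{k<n}\psi(\phi_k)-[\psi]_a\Big|\le C\Big(\Delta+h+\frac1{nh}\Big),$$
*where $C$ depends only on bounds for $a$, $1/a$, $|\psi|$ and the Lipschitz constants.*

*Proof* The function $(\psi-[\psi]_a)/a$ has mean zero, so it has a periodic primitive $\Phi$. Taylor's formula gives
$$\Phi(\phi_{k+1})-\Phi(\phi_k)=h\big(\psi(\phi_k)-[\psi]_a\big)+\mathcal O(h\Delta+h^2).$$
Sum over $k$ and divide by $nh$. □

## 3 Upper bounds on the ergodic rate

The effect of uniform weights is measured by
$$B_N:=\sum_{k<N}(1-\alpha_k)d^k,\qquad\text{for which}\qquad\sum_{k<N}d^k=\frac{u^0-u^N}{\rho}+B_N.\tag{10}$$
Exact steps contribute nothing to $B_N$.

**Theorem 1** *Let (3) hold with $\theta\le\infty$, and let $\|u^0-\hat u\|_G\le R$. Then every run satisfies*
$$\operatorname{Gap}_R(U^N)\le\frac{R^2}N\left(\frac3\rho+\eta\min\left\{\sqrt{\frac N{\rho(2-\rho)}},\ \frac{4\theta+2(1-\eta^2)^{-1/2}}{\rho(2-\rho)}\right\}\right).\tag{11}$$
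*In addition, $\operatorname{Gap}_R(U^N)=o(1/\sqrt N)$ for each fixed run.*

*Proof* Put $l_k=\alpha_k\|d^k\|_G$. Monotonicity gives $\langle d^k,\tilde u^k-\hat u\rangle_G\ge0$. Hence (9) and $\alpha_k\ge1/2$ yield
$$\|u^k-\hat u\|_G\le R,\qquad\sum_k\langle d^k,\tilde u^k-\hat u\rangle_G\le\frac{R^2}\rho,\qquad\sum_kl_k^2\le\frac{R^2}{\rho(2-\rho)}.\tag{12}$$
Sum (8), writing $\tilde u^k-u=(\tilde u^k-\hat u)+(\hat u-u)$. By convexity, (10) and (7),
$$N\operatorname{Gap}_R(U^N)\le\frac{3R^2}\rho+R\|B_N\|_G,\qquad\|B_N\|_G\le\eta\sum_{k<N}l_k.\tag{13}$$
The Cauchy–Schwarz inequality gives the first bound in the minimum. Applied to the tails of the series in (12), it also gives $\sum_{k<N}l_k=o(\sqrt N)$.

Now let $\theta<\infty$, $r_k=\operatorname{dist}_G(u^k,\widehat{\mathcal U})$ and $\Theta=2\theta+(1-\eta^2)^{-1/2}$. By (3) and (7), we have $r_k\le\|w^k\|_G+\theta\|d^k\|_G\le\Theta l_k$. Applying (9) at the solution nearest to $u^k$, we obtain
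$$\rho(2-\rho)l_k^2\le r_k^2-r_{k+1}^2\le2\Theta l_k(r_k-r_{k+1}).$$
Thus $\sum_kl_k\le2\Theta R/(\rho(2-\rho))$, which completes the proof. □

We have two comments. First, under the local calmness condition of [11, (44)], an inequality of the form (3) holds at $(\tilde u^k,d^k)$ for all large $k$. Then $\sum_kl_k<\infty$, and the gap is $\mathcal O(1/N)$ with a constant depending on the run. This agrees with the experiments in [11].

Second, summing (8) and (9) as in [4, 13] shows that (2) becomes true when $U^N$ is replaced by
$$\sum_{k<N}\alpha_k\tilde u^k\Big/\sum_{k<N}\alpha_k.\tag{14}$$

## 4 Lower bounds on the ergodic rate

In this section, we show that every term of (11) is needed. The positive constants $c,C$ and those in $\mathcal O(\cdot)$ depend only on $\rho$.

If $f=g=0$ and $\hat u=0$, then $A$ is linear and $G$-skew, and $\mathcal L(X,y)-\mathcal L(x,Y)=-\langle AU,u\rangle_G$. For $\|u^0\|_G=1$, it follows from (10) and (12) that
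$$\operatorname{Gap}_1(U)=\|AU\|_G,\qquad N\operatorname{Gap}_1(U^N)=\Big\|\sum_{k<N}d^k\Big\|_G\ge\|B_N\|_G-\frac2\rho.\tag{15}$$

### 4.1 A slow rotation

Let $\mathcal X=\mathcal Y=\mathbf R$ and $f=g=0$. Then $\det A=\omega^2$, where $\omega^2=\tau\sigma K^2/(1-\tau\sigma K^2)$, and every $\omega>0$ can occur. We identify $(\mathbf R^2,\|\cdot\|_G)$ isometrically with $\mathbf C$, so that $E$ is the real axis and $Az=-i\omega z$. We call this the *planar problem*. It satisfies (3) with $\theta=1/\omega$.

For use in Section 5, we allow one more coordinate. On $\mathbf C\times\mathbf R$, consider the maximal monotone operator
$$A(z,0)=\{-i\omega z\}\times\mathbf R,\qquad\operatorname{dom}A=\mathbf C\times\{0\}.\tag{16}$$
A step from $(z,q)$ with error $(\varepsilon,0)$, $\varepsilon\in\mathbf R$, has
$$d=(b(z+\varepsilon),q),\qquad b=\frac{-i\omega}{1-i\omega},\qquad\operatorname{Re}b=|b|^2=\frac{\omega^2}{1+\omega^2}.$$
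The planar problem is the case $q=0$. The symbols $\operatorname{Re}$ and $\operatorname{Im}$ refer to the complex component.

Write $z^k=r_ke^{i\phi_k}$ and choose the errors
$$\varepsilon^k=-\kappa\omega r_k\sin2\phi_k,\qquad\kappa=\eta(2-\rho)/8.\tag{17}$$
Put $a(\phi)=1+\kappa\sin2\phi\,\sin\phi$ and $\mu=|1-\rho b|$, so that $\mu^2=1-\rho(2-\rho)|b|^2$. Since $3/4\le a\le5/4$ and $[a\cos\phi]_a=0$, we have
$$[\sin^22\phi]_a\ge\frac3{10},\qquad[-\cos\phi]_a=\frac\kappa2[\sin^22\phi]_a\ge\frac\kappa7.\tag{18}$$

**Lemma 3** *Let $\eta>0$, $r_0>0$, $|q^0|\le\omega^2r_0$ and $n=\lfloor\omega^{-2}\rfloor$. If $\omega$ is below a positive constant depending only on $\rho$, then for $k<n$ the errors (17) satisfy the inequality in (5) strictly, and*
$$\phi_{k+1}-\phi_k=\rho\omega a(\phi_k)+\mathcal O(\omega^2),\qquad\frac{r_{k+1}}{r_k}=\mu\big(1+\mathcal O(\kappa\omega^2)\big),\qquad\operatorname{Im}d^k=\omega r_k\big(-\cos\phi_k+\mathcal O(\omega)\big).\tag{19}$$
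*If $q^0=0$, these assertions hold for all $k$. In either case,*
$$\operatorname{Im}B_n\ge c\,\eta r_0/\omega.\tag{20}$$

*Proof* Suppose that $|q^k|\le\omega^{3/2}r_k$. The complex component of $d^k$ is $\omega r_k(\sin\phi_k-i\cos\phi_k+\mathcal O(\omega))$, and $\|d^k\|^2=\omega^2r_k^2(1+\mathcal O(\omega))$. Hence $\|w^k\|\ge\|d^k\|-|\varepsilon^k|\ge\omega r_k/2$, and so $|\varepsilon^k|\le\frac\eta2\|w^k\|$. Furthermore,
$$\alpha_k=1-\frac{\varepsilon^k\operatorname{Re}d^k}{\|d^k\|^2}=a(\phi_k)+\mathcal O(\kappa\omega).$$
In particular, $0<\rho\alpha_k\le\rho(1+2\kappa)<2$, so $|q^{k+1}|=|1-\rho\alpha_k||q^k|\le|q^k|$. Next,
$$\frac{z^{k+1}}{z^k}=1-\rho\alpha_kb+\mathcal O(\kappa\omega^2),\qquad|1-\rho\alpha_kb|^2=1-\rho\alpha_k(2-\rho\alpha_k)|b|^2=\mu^2+\mathcal O(\kappa\omega^2).$$
This gives (19).

By (19), $cr_0\le r_k\le Cr_0$ for $k\le n$. Thus, for small $\omega$, the assumption on $q^k$ holds inductively in this range. It holds for all $k$ if $q^0=0$. Finally,
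$$(1-\alpha_k)\operatorname{Im}d^k=\kappa\omega r_k\big(\tfrac12\sin^22\phi_k+\mathcal O(\omega)\big).$$
Lemma 2 and (18) give $\sum_{k<n}\sin^22\phi_k\ge n/4$ for small $\omega$, and (20) follows. □

### 4.2 A tolerance close to one

When $\eta$ is close to one, the errors can create a slow rotation even in a perfectly conditioned problem.

**Lemma 4** *There is a problem with $\mathcal X=\mathcal Y=\mathbf R^2$, $f=g=0$ and $\theta=1$ with the following property. If $\delta_0$ is below a positive constant depending only on $\rho$, and $\delta_0\ge2\sqrt{1-\eta^2}$, then some run with $\|u^0\|_G=1$ has $\|B_n\|_G\ge c/\delta_0$ for an index $n\le\delta_0^{-2}$.*

*Proof* Take the direct sum of two planar problems with $\omega=1$. Grouping the coordinates differently, identify the space isometrically with $\mathbf C\times\mathbf C$, so that $E=\{0\}\times\mathbf C$ and $A(p,q)=(q,-p)$. For $u=(p,q)$ and any $v\in\mathbf C$, the choice
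$$\tilde u=(p-v,v),\qquad d=(v,v-p),\qquad w=(v,q-v)$$
satisfies the two inclusions in (5).

Write $p/q=i\delta-\nu\delta^2$ with $\delta>0$ and $\nu$ real, and let $\phi=\arg q$. In this proof, put $a(\phi)=(7+\cos\phi)/8$ and choose
$$v=(a(\phi)-\nu)\delta^2q.$$
Let $\bar\nu=1/\min\{3\rho/4,\,2-\rho\}$, and suppose that $|\nu|\le\bar\nu$ and $\delta$ is small. Then $v-p=q(-i\delta+a\delta^2)$. Since $\langle w,d\rangle=\langle u,d\rangle$, we find
$$\langle w,d\rangle=|q|^2(a\delta^2+\mathcal O(\delta^4)),\qquad\|d\|^2=|q|^2(\delta^2+\mathcal O(\delta^4)),\qquad\|w\|^2=|q|^2(1+\mathcal O(\delta^2)).$$
Thus $\alpha=a+\mathcal O(\delta^2)$. The next iterate satisfies
$$q^+=q\big(1+i\rho a\delta+\mathcal O(\delta^2)\big),\qquad p^+=q\big(i\delta-(\nu+\rho\alpha(a-\nu))\delta^2\big).$$
Dividing, we obtain
$$\delta^+=\delta+\mathcal O(\delta^3),\qquad\nu^+=(1-\rho a)\nu+\rho a(a-1)+\mathcal O(\delta).$$
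Here $|1-\rho a|\le1-1/\bar\nu$ and $|\rho a(a-1)|\le3/8$, so $|\nu^+|\le\bar\nu$.

Start from a unit vector with $\delta=\delta_0$ and $\nu=0$. Let $n=\lfloor c_0\delta_0^{-2}\rfloor$, where $c_0\in(0,1)$ is small. By induction, for $k\le n$,
$$\delta_k=\delta_0(1+\mathcal O(c_0)),\qquad|q^k|=1+\mathcal O(c_0+\delta_0),\qquad\phi_{k+1}-\phi_k=\rho\delta_0\big(a(\phi_k)+\mathcal O(c_0+\delta_0)\big).$$
Since $a\ge3/4$, we have $(2\alpha_k-1)\|d^k\|^2/\|w^k\|^2\ge\delta_0^2/4\ge1-\eta^2$. By (6), these steps are admissible.

The second component of $B_n$ equals
$$-in\delta_0\Big(\frac1n\sum_{k<n}(1-a(\phi_k))e^{i\phi_k}+\mathcal O(c_0+\delta_0)\Big).$$
By Lemma 2, the real part of the expression in parentheses is $[(1-a)\cos\phi]_a+\mathcal O(c_0+\delta_0/c_0)$. Moreover, $[(1-a)\cos\phi]_a=[\cos\phi]_a<0$, as one sees by pairing $\phi$ with $\phi+\pi$. Fixing $c_0$ small and then taking $\delta_0$ small proves the claim. □

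### 4.3 The sharp rate

For fixed $\tau,\sigma,\rho$, let $\mathcal W(N,\eta,\theta)$ be the supremum of $\operatorname{Gap}_R(U^N)/R^2$. It is taken over all problems (1) with $\tau\sigma\|K\|^2<1$ that satisfy (3), all $\hat u\in\widehat{\mathcal U}$ and $R>0$, and all runs with $\|u^0-\hat u\|_G\le R$.

**Theorem 2** *There are $c,C>0$, depending only on $\rho$, such that for all $N\ge1$, $\eta\in[0,1)$ and $\theta\in[1,\infty]$,*
$$c\,\frac{1+\eta m}N\le\mathcal W(N,\eta,\theta)\le C\,\frac{1+\eta m}N,\qquad m:=\min\Big\{\sqrt N,\ \theta+\frac1{\sqrt{1-\eta^2}}\Big\}.$$
*In particular, (2) is false in general for every $\eta\in(0,1)$ and $\rho\in(0,2)$.*

*Proof* The upper bound is Theorem 1.

For the lower bound, first take exact steps on the planar problem with $\omega=1$ and $|z^0|=1$. Then $|z^N|\le\mu<1$, and (10) and (15) give $N\operatorname{Gap}_1(U^N)\ge(1-\mu)/\rho$. We may therefore assume that $\eta m$ exceeds a large constant. At least one of
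$$m_1=\min\{\sqrt N,\theta\},\qquad m_2=\min\{\sqrt N,(1-\eta^2)^{-1/2}\}$$
is at least $m/2$.

If $m_1\ge m/2$, apply Lemma 3 to the planar problem with $\omega=1/m_1$ and $r_0=1$. If $m_2\ge m/2$, apply Lemma 4 with $\delta_0=2/m_2$. In both cases (3) holds, and we obtain $n\le N$ with $\|B_n\|_G\ge c\eta m$. Continue with exact steps, so that $B_N=B_n$, and use (15).

For $\theta=\infty$ and $\eta>0$, the lower bound exceeds $4/(\rho N)$ when $N$ is large. This contradicts (2). □

The next theorem covers increasing weights, tail averages and the last iterate at once.

**Theorem 3** *Let $\eta\in[0,1)$, and let $\lambda_0,\dots,\lambda_{N-1}\ge0$ be given numbers with sum one. There are a planar problem and a run with $\|u^0\|_G=1$ such that*
$$\operatorname{Gap}_1\Big(\sum_{k<N}\lambda_k\tilde u^k\Big)\ge c\Big(\frac1N+\frac\eta{\sqrt N}\Big),$$
*where $c>0$ depends only on $\rho$.*

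*Proof* With exact steps and $\omega=1/(8N)$, all $\tilde u^k$ with $k<N$ lie within distance $1/2$ of $u^0$. By (15), the gap is at least $1/(16N)$. So we may assume that $\eta\sqrt N$ is large.

Take $\omega=c_0/\sqrt N$ with $c_0$ small, and consider the infinite run of Lemma 3 with $q^0=0$. By homogeneity, for each $j\ge0$ the sequence $(z^{j+k}/r_j)_{k\ge0}$ is a run starting from a unit vector. Let $U_j$ be its weighted average.

For $k<N$, (19) gives $r_{j+k}/r_j=\mu^k(1+\mathcal O(\kappa c_0^2))$, where $1/2\le\mu^k\le1$. Hence
$$\operatorname{Im}AU_j=\sum_{k<N}\lambda_k\frac{\operatorname{Im}d^{j+k}}{r_j}=\omega\Big(-\sum_{k<N}\lambda_k\mu^k\cos\phi_{j+k}+\mathcal O(\kappa c_0^2+\omega)\Big).$$
Now average over $0\le j<\lceil\omega^{-2}\rceil$. By Lemma 2 and (18), the mean of $-\cos\phi_{j+k}$ is at least $\kappa/7-C\omega$ for every $k$. Therefore some $j$ satisfies
$$\operatorname{Gap}_1(U_j)\ge\omega\big(\kappa/14-C\kappa c_0^2-C\omega\big).$$
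For a fixed small $c_0$ and large $\eta\sqrt N$, this is at least $\kappa\omega/28$. □

## 5 The ergodic rate on a fixed problem

The problems in Section 4 depend on $N$, and each of them is calm. In this section, we show that the rate $o(1/\sqrt N)$ of Theorem 1 is also sharp.

Let $\mathcal X=\mathbf R$, $\mathcal Y=\mathbf R^2$, $f=0$, $Kx=(0,x)$ and $\tau\sigma<1$. Then $\mathcal L(x,y)=xy_2-g(y)$, and (1) is the Lagrangian form of
$$\min\{g(y):\ y_2=0\}.\tag{21}$$
Let $\mathcal F$ be the set of convex functions $g:\mathbf R^2\to[0,\infty)$ that vanish at some point $\hat y\in[-1,1]\times\{0\}$. With the usual metric of locally uniform convergence, $\mathcal F$ is complete.

For $g\in\mathcal F$, the point $\hat u=(0,\hat y)$ is a saddle point. Testing with $(\pm R\sqrt\tau,\hat y)$ gives
$$\operatorname{Gap}_R(U^N)\ge R\sqrt\tau\,|Y_2^N|.$$
It thus suffices to bound the constraint violation $|Y_2^N|$ from below.

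Fix $\eta\in(0,1)$, $\rho\in(0,2)$ and $u^0$. A list of errors $e^0,\dots,e^{N-1}$ determines the iterates through
$$\tilde y^k=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K(2\tilde x^k-x^k)+\sigma e^k\big).$$
We call the list *strict for $g$* if, for each $k$, either $e^k=0$ or (4) holds strictly. In the first case $\alpha_k=1$, and in the second $d^k\ne0$.

The map $(g,v)\mapsto\operatorname{prox}_{\sigma g}(v)$ is continuous on $\mathcal F\times\mathbf R^2$. Indeed, $\|\operatorname{prox}_{\sigma g}(v)-v\|^2\le2\sigma g(v)$, and cluster points of minimizers minimize the limit function. Consequently, a given list is strict on an open subset of $\mathcal F$, and on that subset the iterates depend continuously on $g$.

**Lemma 5** *Let a list of length $N_0$ be strict on a nonempty open set $O\subset\mathcal F$. Then there is $c>0$ such that, for arbitrarily large $N$, some extension of the list to length $N$ is strict for some function in $O$ and yields $|Y_2^N|\ge c/\sqrt N$.*

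*Proof* The constants in this proof may depend on everything except the parameter $s$ introduced below.

*Step 1: the perturbation.* Take $g\in O$, and fix $\delta>0$ so small that $g_0:=(g-\delta)_++\delta|y_2|$ belongs to $O$. Apply the list to $g_0$ and continue with exact steps. These are relaxed proximal point steps, so $d^k\to0$ and the iterates converge to a point $\bar u$ [2].

The set of $t\in[-1,1]$ with $g(t,0)<\delta$ contains a nondegenerate interval. Choose such a $t$ with $\hat u:=(0,t,0)\ne\bar u$, and define
$$g_s(y)=(g(y)-\delta)_++\delta|y_2-s(y_1-t)|.$$
For small $s>0$, we have $g_s\in O$, and $\hat u$ is a saddle point for $g_s$. Translating $y_1$, we may assume that $\hat u=0$.

*Step 2: the local model.* Let $V$ be the plane $\{y_2=sy_1\}$ in $\mathbf R^3$, and let $Ju=(y_2,0,-x)$. The function $(g-\delta)_+$ vanishes near the origin. So for $u\in V$ near the origin,
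$$Au=G^{-1}Ju+[-\delta,\delta]\,G^{-1}(0,-s,1),$$
and the last vector is $G$-orthogonal to $V$.

The $G$-orthogonal compression of $G^{-1}J$ to $V$ is $G$-skew. Its norm $\omega$ lies between $cs$ and $Cs$, because $\langle J(0,1,s),(1,0,0)\rangle=s$. Identify $V$ with $\mathbf C$ so that this compression is $-i\omega$ and $\mathcal X\times\{0\}$ is the imaginary axis. The real axis then lies in $E$.

Let $q$ be the $G$-normal coordinate. There is $\bar r>0$, independent of $s$, such that
$$A(z,0)\supset\{-i\omega z\}\times[-\bar r,\bar r]\qquad\text{for }|z|\le \bar r.$$
Hence, on the ball of radius $\bar r$, the resolvent of $A$ coincides with that of (16). In particular, $\Psi:=I-(I+A)^{-1}$ satisfies $\Psi(z,q)=(bz,q)$ there.

Fix $0<r<\min\{\bar r/2,\|\bar u\|_G\}$. We claim that
$$\|\Psi(u)\|_G\ge|b|r\qquad\text{if }\|u\|_G\ge r.\tag{22}$$
Otherwise $\Psi(u)=\Psi(u')$ for some $u'$ with $\|u'\|_G<r$. Since $\Psi$ is maximal monotone, the preimage of a point is convex [2]. So $\Psi$ is constant on the segment $[u',u]$, which contradicts its injectivity on the ball.

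*Step 3: reaching the local model.* Choose $k_1\ge N_0$ such that $\|u^{k_1}\|_G>r$ and $\|d^{k_1}\|_G<r/8$ for $s=0$. By continuity, both inequalities hold for small $s$.

Continue with exact steps for $g_s$. Since $I-\rho\Psi$ is nonexpansive, $\|d^k\|_G=\|\Psi(u^k)\|_G$ does not increase. By (9) and (22), there is a first index $k_2>k_1$ with $\|u^{k_2}\|_G\le r$, and $k_2\le C\omega^{-2}$. The preceding step has length less than $r/4$, and $|q^{k_2}|\le\|d^{k_2}\|_G<r/8$. Thus $|z^{k_2}|\ge r/2$.

Take $n=\lfloor\omega^{-2}\rfloor$ further exact steps. They multiply $|z|$ by $\mu^n\ge1/2$ and $|q|$ by $|1-\rho|^n$. For small $s$, we then have $|z|\ge r/4$ and $|q|\le\omega^2|z|$.

*Step 4: the inexact steps.* Now take the $n$ steps of Lemma 3. By (9), the iterates of the model (16) stay in the ball of radius $r$, and $\|u^k+\varepsilon^k\|_G\le2r<\bar r$. These are therefore steps of I-PDA for $g_s$, and the extended list is strict.

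Put $N=k_2+2n$. Then $N\le C\omega^{-2}$, and $N\to\infty$ as $s\to0$. By (12) and (13), $\|B_{N_0}\|_G$ and $\|u^0-u^N\|_G$ are bounded independently of $s$. Since $f=0$, for every $k$ we have
$$\tilde y_2^k=\langle d^k,(1,0,0)\rangle_G=\pm\tau^{-1/2}\operatorname{Im}d^k,$$
with a sign independent of $k$. Hence (10) and (20) give $N|Y_2^N|\ge c/\omega-C$. For small $s$, the right-hand side is at least a fixed positive multiple of $\sqrt N$. □

**Theorem 4** *Let $\eta\in(0,1)$, $\rho\in(0,2)$, $\tau\sigma<1$ and $u^0\in\mathbf R^3$. For every positive sequence $\chi_N\to0$, there are $g\in\mathcal F$ and a run of I-PDA for (21) from $u^0$ such that*
$$|Y_2^N|>\chi_N/\sqrt N\qquad\text{for infinitely many }N.$$

*Proof* Start with $O_0=\mathcal F$ and the empty list. Suppose that a list of length $N_j$ is strict on a nonempty open set $O_j$. By Lemma 5, it has an extension of some length $N_{j+1}>N_j$ that is strict for a function in $O_j$ and gives the desired inequality at $N=N_{j+1}$.

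Both properties persist on an open ball $O_{j+1}$ around this function. Choose the ball with closure in $O_j$ and radius at most $2^{-j}$. By completeness, the sets $O_j$ have a common point $g$. The union of the lists defines the required run. □

## 6 Application to TV-$\ell_2$ restoration

In this section, we show that an ordinary inner solver can produce the same effect. Consider the one-dimensional case of the model [11, (67)],
$$\min_{y\in[0,1]^n}F(y):=\|Dy\|_1+\frac M2\|Py-\hat y\|^2,\tag{23}$$
where $(Dy)_l=y_{l+1}-y_l$, the blur $P$ replaces every entry by the mean, and $\hat y=(\frac12,\dots,\frac12)$. The optimal value is zero. As in [11], $K=D^*$, $f$ is the indicator of $[-1,1]^{n-1}$, and $g$ is the quadratic term plus the indicator of $[0,1]^n$. We assume $\tau\sigma\le1/4$, which implies $\tau\sigma\|K\|^2<1$.

We consider two methods.

**(a)** Algorithm 1 with $0<\sigma M<\eta$. The $y$-subproblem is solved by FISTA [3], started at $y^k$, with the exact Lipschitz constant $M+1/\sigma$ of its smooth part. Criterion (4) is tested after each inner step.

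**(b)** The variant [11, (18)–(20)], with exact subproblem solutions, $M>0$ and $\tau\ne\sigma$. Its correction step is
$$u^{k+1}=u^k-\rho\alpha_kGd^k,\qquad\alpha_k=\langle w^k,Gd^k\rangle/\|Gd^k\|^2.$$

For $j=1,2$, define
$$v_j(l)=\cos\frac{j\pi(l-1/2)}n,\qquad p_j(l)=-\sin\frac{j\pi l}n,\qquad s_j=2\sin\frac{j\pi}{2n}.$$
These are orthogonal singular pairs: $Dv_j=s_jp_j$, $D^*p_j=s_jv_j$, and $\|v_j\|^2=\|p_j\|^2=n/2$. Also $Pv_j=0$. We start from
$$x^0=0,\qquad y^0=\hat y+\ell(2v_1+v_2),\qquad\ell=\tfrac1{12}\min\{1,\sqrt{\sigma/\tau}\}.\tag{24}$$

**Theorem 5** *For each of the methods (a) and (b), started from (24), there are $c,C>0$ independent of $n$ such that*
$$F(Y^N)\ge c\qquad\text{whenever }Cn\le N\le cn^2.$$

*Proof* By enlarging $C$, we may assume that $n$ is large. Suppose that
$$x^k=\xi_1p_1+\xi_2p_2,\qquad y^k=\hat y+\zeta_1v_1+\zeta_2v_2.$$
Put $z_j^k=\zeta_j-i\beta\xi_j$, where $\beta=\sqrt{\sigma/\tau}$ in case (a) and $\beta=1$ in case (b). Suppose also that
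$$\tfrac34|z_j^0|\le|z_j^k|\le\tfrac54|z_j^0|,\qquad j=1,2.\tag{25}$$
Then $\|x^k\|_\infty$ and $\|y^k-\hat y\|_\infty$ are at most $5/16$. Since $s_j=\mathcal O(1/n)$, the box constraints are inactive in the next step.

The first FISTA step in (a), and the exact solution in (b), give
$$\tilde\xi_j=\xi_j-\tau s_j\zeta_j,\qquad\tilde\zeta_j=\zeta_j+\gamma\sigma s_j(2\tilde\xi_j-\xi_j),$$
where $\gamma=1/(1+\sigma M)$ in (a) and $\gamma=1$ in (b). In case (a), the residual is $e^k=M(y^k-\tilde y^k)$. Since $\|w^k\|_G\ge\|y^k-\tilde y^k\|_{H^{-1}}$ and $Hv_j=\sigma(1-\tau\sigma s_j^2)^{-1}v_j$, we get
$$\|e^k\|_H\le\frac{\sigma M}{1-\tau\sigma s_2^2}\|w^k\|_G\le\eta\|w^k\|_G.$$
So the first inner step is accepted.

Up to $\mathcal O(n^{-2})$, the coefficients of $w^k$ are $s_j(\tau\zeta_j,-\gamma\sigma\xi_j)$, and those of $Gd^k$ are $s_j(\zeta_j,-\xi_j)$. On each pair of coefficients, $G$ acts as $\operatorname{diag}(1/\tau,1/\sigma)+\mathcal O(1/n)$. Moreover, $s_j=j\pi/n+\mathcal O(n^{-3})$. Therefore $u^{k+1}$ has the same form as $u^k$, and
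$$z_j^{k+1}=e^{ijh\alpha_k}z_j^k+\mathcal O(n^{-2}),\qquad\alpha_k=a_0-a_1\frac{\sum_jj^2(\operatorname{Im}z_j^k)^2}{\sum_jj^2|z_j^k|^2}+\mathcal O(1/n).$$
Here $(h,a_0,a_1)$ equals $(\rho\pi\sqrt{\tau\sigma}/n,\,1,\,1-\gamma)$ in case (a), and $(\rho\pi/n,\,\tau,\,\tau-\sigma)$ in case (b). In both cases $a_1\ne0$.

Let $\phi_k=h\sum_{l<k}\alpha_l$. By induction, $z_j^k=e^{ij\phi_k}z_j^0+\mathcal O(k/n^2)$, and (25) holds for $k\le c_0n^2$ if $c_0$ is small. Since $z^0=(2\ell,\ell)$, it follows that $\alpha_k=a(\phi_k)+\mathcal O(c_0+1/n)$, where
$$a(\phi)=a_0-\frac{a_1}2\big(\sin^2\phi+\sin^22\phi\big)>0.$$
By Lemma 2, for $N\le c_0n^2$ the coefficient of $v_2$ in $Y^N$ is
$$\bar\zeta_2=\ell\,[\cos2\phi]_a+\mathcal O(c_0+1/n+n/N).$$

We have $a(\phi+\pi/2)-a(\phi)=-\frac{a_1}2\cos2\phi$. Pairing $\phi$ with $\phi+\pi/2$ gives
$$\int_0^{2\pi}\frac{\cos2\phi}{a(\phi)}\,d\phi=-\frac{a_1}4\int_0^{2\pi}\frac{\cos^22\phi}{a(\phi)\,a(\phi+\pi/2)}\,d\phi\ne0.$$
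Hence $|\bar\zeta_2|$ is bounded away from zero if $c_0$ is small and $N/n$ is large. Finally, $\|p_2\|_\infty\le1$ implies
$$F(Y^N)\ge\|DY^N\|_1\ge|\langle DY^N,p_2\rangle|=\frac{ns_2}2|\bar\zeta_2|\ge c.$$
This completes the proof. □

For comparison, take $y=\hat y$ in (2) and maximize over $x\in[-1,1]^{n-1}$. This would give $F(Y^N)=\mathcal O(n/N)$. In case (a), that bound does hold for the weighted average (14) of the same run. Thus a small fixed accuracy is reached after $\mathcal O(n)$ iterations by (14), while the uniform average still misses it after $\lfloor cn^2\rfloor$ iterations.

The cause is a resonance. The first mode makes $\alpha_k$ oscillate at twice its own frequency, and for the difference operator this is almost exactly the frequency of the second mode.

## 7 Conclusions

We have determined the worst-case order of the gap at the uniform average of I-PDA. Without calmness it is $1/N+\eta/\sqrt N$, and no convex weights fixed in advance improve it. Under global calmness with modulus $\theta\ge1$, the order $1/N$ returns for large $N$, with a constant of order $1+\eta\theta+\eta(1-\eta^2)^{-1/2}$. For a fixed problem and $\eta>0$, the best general guarantee is $o(1/\sqrt N)$.

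In practice, one should output the average (14), which costs essentially nothing more and satisfies (2). We have not determined the best constants in Theorem 2, or the rate of method (b) when $\tau=\sigma$.
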